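# SQUARE-ROOT ACCELERATION OF THE DIRECT MINIMAX METHOD ON RIDGES WITH ONE STIFF DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambous and Conn conjectured that their direct method for the minimax problem converges superlinearly. We study the method, with exact linear search, near a nondegenerate solution of a convex problem. When the solution lies on a ridge of positive dimension, convergence along the ridge is in general only linear. It can nevertheless be far faster than steepest descent for a smooth function.

Let $\kappa$ be the condition number of the reduced Hessian. Suppose that $\kappa\to\infty$ through the growth of one eigenvalue, and that the active functions, of which there are at least two, have distinct positive limiting relative curvatures along its eigenvector. Start at a random point of the ridge sufficiently near the solution. We prove that the relative error after $t\sqrt\kappa$ iterations has a limit law, and that this limit decays exponentially in $t$. The bounds on the exponent depend only on the smallest multiplier. When the reduced Hessians of the active functions are proportional, the exponent is found exactly, and it can be arbitrarily close to that of the Chebyshev method. When they are equal, order $\kappa$ iterations are necessary.

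## 1. Introduction

We are concerned with the problem

$$\mathbf P\qquad \underset{x\in R^n}{\text{minimize}}\ M_f(x)=\max_{1\le i\le m}f_i(x),\tag{1.1}$$

where the $f_i$ are convex and twice continuously differentiable. Near a nondegenerate solution the active functions agree on a manifold, which we call the ridge. The method of Charalambous and Conn [4] moves in a *horizontal* direction along the ridge, minimizes $M_f$ itself on that line, and returns toward the ridge by a *vertical* step. Their paper ends with the conjecture that convergence is superlinear.

The following example shows what happens instead. Let $H$ be positive definite with condition number $\kappa$, let $0\le a<1$, and take

$$f_\pm(x_0,\xi)=\pm x_0+\tfrac12(1\pm a)\,\xi^TH\xi .\tag{1.2}$$

On the ridge, $M_f=\frac12\xi^TH\xi$ for every $a$. Let the largest eigenvalue of $H$ tend to infinity while the others stay fixed. For $a=0$ the method is Cauchy's steepest descent, and it needs order $\kappa$ iterations. For every $a>0$ we shall see that order $\sqrt\kappa$ iterations suffice, locally and with high probability.

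Several kinds of earlier work bear on this. Luenberger [12] showed that gradient projection along geodesics obeys the classical bound $((\kappa-1)/(\kappa+1))^2$ for steepest descent, whose zigzag was analyzed by Akaike [2]. Linear rates for first order minimax methods are studied by Wiest and Polak [19]. Faster minimax methods carry information between iterations, in a variable metric [7], a momentum term [14] or a bundle [11].

Gradient methods can also be accelerated by drawing reciprocal steplengths from an arcsine law fitted to the spectrum; see Pronzato and Zhigljavsky [16], Kalousek [9], and Altschuler and Parrilo [3]. Closest to this paper is the observation, reported by Stein [18] in 1952, that shortening the Cauchy step by a fixed factor can speed it up greatly. Relaxed steps were studied further by Raydan and Svaiter [17], and the effect was linked with chaotic dynamics in [15] and [6]. For a fixed factor, the evidence of acceleration in these works is numerical.

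Our main result, Theorem 2, proves such an acceleration for the method of [4] on ridges with one stiff direction. No steplength is prescribed or randomized, and the linear search is exact. The proof rests on three observations.

1. The linear search sees the largest curvature among the active functions, whereas progress along the ridge is governed by their average curvature. The step is therefore shortened, as in the Maratos effect [13].
2. The angle of the gradient then follows, approximately, an expanding map of the circle related to Boole's transformation [1]. The angle becomes uniformly distributed, so that the reciprocal steplengths follow an arcsine law. Long steps arrive as a Poisson process on the time scale $\sqrt\kappa$.
3. Convexity forces these steps to reduce, in logarithmic mean, every eigencomponent of the error other than the stiff one.

Theorem 1 disproves the conjecture. Both theorems are local. In Theorem 2 the limit $\kappa\to\infty$ is taken before the limit of high accuracy.

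## 2. Notation

Let $x^*$ be a solution of **P**, and let $E=\{i: f_i(x^*)=M_f(x^*)\}$. Put

$$\nabla\phi_i(x)=(1,-\nabla f_i(x)),\qquad e=(1,0,\dots,0)\in R^{n+1},$$

$$\operatorname{sp}(x)=\max_{i\in E}f_i(x)-\min_{i\in E}f_i(x),\qquad U=\{\xi:\nabla f_i(x^*)^T\xi=0,\ i\in E\}.$$

The ridge is the set near $x^*$ on which $\operatorname{sp}(x)=0$. We write $d=\dim U$, and $H_i$ for the restriction of the form $\nabla^2f_i(x^*)$ to $U$. Norms are Euclidean. The relative error after $k$ iterations is

$$\Delta_k=\frac{M_f(x^k)-M_f(x^*)}{M_f(x^0)-M_f(x^*)} .$$

## 3. The algorithm

Fix a tolerance $\varepsilon>0$. One iteration takes $x$ to $x^+$ as follows.

*Step* 1. Call $i$ near active if $M_f(x)-f_i(x)<\varepsilon$. Put $q=e$.

*Step* 2. *Horizontal direction.* While some near active $i$ has $q^T\nabla\phi_i>0$, select the $\nabla\phi_i$ making the smallest angle with $q$. Replace $q$ by the projection of $e$ on the orthogonal complement of all vectors selected so far. Finally write $q=(q_0,\bar q)$.

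*Step* 3. *Linear search.* Let $x'$ minimize $M_f$ on the ray from $x$ in the direction $-\bar q$.

*Step* 4. *Vertical step.* Let $v=(v_0,\bar v)$ be the least norm solution of

$$\nabla\phi_i(x')^Tv=-\bigl(M_f(x')-f_i(x')\bigr),\qquad i\text{ near active at }x'.$$

Put $x^+=x'+\bar v$ if this lowers $M_f$, and $x^+=x'$ otherwise.

*Remarks.* (i) This is the iteration that [4] performs in its final phase, when the active set has settled and a vertical step is tried every time. The stopping tests are omitted. The linear search is exact, as in the theoretical part of [4].

(ii) If $d=0$, Step 4 is Newton's method for $n+1$ equations. We consider only $d\ge1$.

## 4. Theoretical results

*Assumption* 1. The $f_i$ are convex and $C^2$. The vectors $\nabla\phi_i(x^*)$, $i\in E$, are linearly independent, and $e=\sum_{i\in E}u_i\nabla\phi_i(x^*)$ with all $u_i>0$. Also $\varepsilon<M_f(x^*)-f_i(x^*)$ for $i\notin E$.

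*Assumption* 2. We have $d\ge1$, and $H=\sum_{i\in E}u_iH_i$ is positive definite.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$. Put $\kappa=\lambda_d/\lambda_1$ and $u_{\min}=\min u_i$. Let $g(x)=H\xi$, where $\xi$ is the projection of $x-x^*$ on $U$. Define the *reduced iteration*

$$S(g)=g-\tau Hg,\qquad \tau=\frac{\|g\|^2}{\max_{i\in E}g^TH_ig},\qquad S(0)=0.\tag{4.1}$$

Since $\tau\,g^THg\le\|g\|^2$ and $H_i\preceq H/u_i$,

$$S(g)^TH^{-1}S(g)\le g^TH^{-1}g-\tau\|g\|^2\le(1-u_{\min}/\kappa)\,g^TH^{-1}g.\tag{4.2}$$

**PROPOSITION 1.** *Let Assumptions* 1 *and* 2 *hold, and let $\rho=\|x-x^*\|\to0$ with $\operatorname{sp}(x)=o(\rho^2)$. Then*

$$g(x^+)=S(g(x))+o(\rho),\qquad \operatorname{sp}(x^+)=O(\rho^4).$$

*Moreover, for $\tilde x=x$ and $\tilde x=x^+$, with $\tilde g=g(\tilde x)$,*

$$\tilde x-x^*=H^{-1}\tilde g+O(\rho^2),\qquad M_f(\tilde x)-M_f(x^*)=\tfrac12\tilde g^TH^{-1}\tilde g+o(\rho^2).\tag{4.3}$$

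*Proof.* The differences of the active gradients at $x^*$ span $U^\perp$. Expanding $f_i-f_j$ and $\sum u_if_i$ therefore gives (4.3) at any point within $O(\rho)$ of $x^*$ whose spread is $o(\rho^2)$.

Suppose Step 2, applied at $x^*$, has selected a proper subset of $E$. Then $q\neq0$ by Assumption 1, and $\|q\|^2=\sum u_iq^T\nabla\phi_i$. Hence some unselected index has $q^T\nabla\phi_i>0$. There are finitely many subsets, so by continuity all of $E$ is selected near $x^*$.

Let $w$ be the least norm point of the affine hull of the $\nabla f_i(x)$, $i\in E$. Then $\nabla f_i(x)^Tw=\|w\|^2$ and $q=(\|w\|^2,w)/(1+\|w\|^2)$. The vector $w$ is the projection of $\sum u_i\nabla f_i(x)$ on the orthogonal complement of the gradient differences. Thus $w=g+o(\rho)$, where $g=g(x)$. Uniformly for bounded $t$,

$$M_f(x-tw)-M_f(x)=-t\|g\|^2+\tfrac12t^2\max_ig^TH_ig+o(\rho^2).$$

By convexity, every minimizing $t$ equals $\tau+o(1)$.

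The residuals $\phi_i=M_f(x')-f_i(x')$ are nonnegative and $O(\rho^2)$. Step 4 gives $v=O(\|\phi\|)$ and

$$f_i(x'+\bar v)=M_f(x')+v_0+O(\|\phi\|^2),\qquad v_0=-\sum u_i\phi_i+O(\rho\|\phi\|).$$

So the vertical step is accepted unless it is zero. It has length $O(\rho^2)$ and leaves a spread of $O(\rho^4)$. ∎

We now consider a sequence of problems satisfying Assumptions 1 and 2, with the same $d\ge2$ and the same $E$, where $|E|\ge2$. A common scaling of the $H_i$ does not change $S$, so we take $\lambda_1=1$. Index the problems by $h=\kappa^{-1/2}$. In an orthonormal eigenbasis write

$$H=\operatorname{diag}(A_h,h^{-2}),\qquad G_i^h=\operatorname{diag}(I,h)\,H_i\,\operatorname{diag}(I,h).$$

*Assumption* 3. We have $h\to0$, $A_h\to A$ and $G_i^h\to G_i$. The multipliers have positive limits, again denoted $u_i$. The numbers $c_i=(G_i)_{dd}$ are positive and distinct.

The number $c_i$ is the limiting curvature of $f_i$ along the stiff eigenvector, divided by $\lambda_d$. Convexity bounds $G_i^h$ in terms of $A_h$ and the multipliers. So if $\lambda_{d-1}/\lambda_1$ stays bounded and the multipliers stay away from zero, the required limits always exist along a subsequence.

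From now on $\lambda_1,\dots,\lambda_{d-1}$ denote the eigenvalues of $A$. Since $\sum u_ic_i=1$, the number $\omega=1/\max c_i$ lies in $(0,1)$. For $z\in R^{d-1}$ and $y\in R$ put

$$Q(z,y)=\max_i\,(z,y)^TG_i(z,y).$$

Define $Q_h$ and $\omega_h$ similarly from the $G_i^h$. As $\sum u_iG_i=\operatorname{diag}(A,1)$,

$$z^TAz+y^2\le Q(z,y)\le(z^TAz+y^2)/u_{\min}.\tag{4.4}$$

Write $g=(z,g_d)=\|g\|(\zeta\cos\theta,\sin\theta)$ with $\|\zeta\|=1$ and $|\theta|\le\pi/2$. We regard $\theta$ modulo $\pi$ and put

$$y=h^{-1}\sin\theta,\qquad\sigma=1/y.$$

With $b=\|\zeta-\tau A_h\zeta\|$, the iteration (4.1) induces the map $F$ given by

$$\tau=\frac1{Q_h(\zeta\cos\theta,y)},\qquad \zeta^+=\frac{\zeta-\tau A_h\zeta}{b},\qquad \tan\theta^+=\frac{(1-\tau/h^2)\tan\theta}{b}.\tag{4.5}$$

We have $b>0$ whenever $y\ne0$. If $z$ ever vanishes, set $\theta=\pi/2$ and choose $\zeta$ arbitrarily. This occurs only on events discarded below.

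**PROPOSITION 2.** *Define $B$ by*

$$\tan B(\theta)=(1-\omega_h)\tan\theta-\omega_h\cot\theta.$$

*Then $B$ is a smooth circle map of degree two which preserves Lebesgue measure. It satisfies $B(0)=B(\pi/2)=\pi/2$ and $B'\ge1/\max(\omega_h,1-\omega_h)$. For $|\sigma|$ less than a fixed constant,*

$$\theta^+=B(\theta)+h\cos\theta\;\Psi(\theta,\sigma,\zeta),\qquad \zeta^+=\zeta+\sigma^2\Theta(\theta,\sigma,\zeta),\tag{4.6}$$

*where $\Psi,\Theta$ are bounded in $C^2$ uniformly for small $h$.*

*Proof.* With $t=\tan\theta$,

$$B'(\theta)=\frac{(1-\omega_h)t^2+\omega_h}{(1-\omega_h)^2t^2+\omega_h^2}.$$

The map $t\mapsto(1-\omega_h)t-\omega_h/t$ preserves the upper half plane and its boundary, and fixes $\sqrt{-1}$. It therefore preserves harmonic measure at that point, which is $d\theta/\pi$ (cf. Letac [10]).

Next, $\tau=\sigma^2\alpha$ with $\alpha=1/Q_h(\sigma\zeta\cos\theta,1)$. For small $\sigma$ a single form attains this maximum, so $\alpha$ is smooth and near $\omega$. The angle $\theta^+$ is the direction of the nonzero vector

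$$(b\sin\theta\cos\theta,\ \sin^2\theta-\alpha).$$

Treat $\theta$ and $\sigma$ as independent variables. Then $\theta^+-B(\theta)$ vanishes when $\sigma=0$ and when $\sin\theta\cos\theta=0$. It is thus a smooth multiple of $\sigma\sin\theta\cos\theta$. Substituting $\sigma\sin\theta=h$ gives the first formula in (4.6). The second follows from $\tau=\sigma^2\alpha$. ∎

Fix a large number $K$, and call $\{|y|\le K\}$ the *window*. In Propositions 3 and 4, constants in $O(\cdot)$ are independent of $K$ and $h$, while $o(\cdot)$ refers to $h\to0$ with $K$ fixed.

Let $\chi$ be a smooth odd function with $|\chi(t)|\le|t|$, equal to $t$ on $[-1,1]$ and to zero outside $[-2,2]$. Define $\tilde F$ on the whole circle by replacing $\sigma$ with $\tilde\sigma=\chi(K\sigma)/K$ in (4.6). Then $\tilde F=F$ outside the window.

Put $X=\theta/h$ and $s=\min(|\sigma|,2/K)$, so that $s\ge h$. The first two derivatives of $\tilde\sigma$ with respect to $X$ are $O(s^2)$ and $O(s^3)$. In the coordinates $(X,\zeta)$, therefore, $\tilde F$ has bounded second derivatives and Jacobian

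$$\begin{bmatrix}B'(\theta)+O(h+s^2)&O(1)\\ O(s^3)&I+O(s^2)\end{bmatrix}.\tag{4.7}$$

One step of $\tilde F$ multiplies the distance from $\theta$ to $\pi/2$ by at most a constant. So there is $c>0$ such that, with $\ell_0=\lfloor c\log(1/h)\rfloor$,

$$|\theta_k|\le h^{1/2}\quad\text{implies that}\quad\theta_{k+1},\dots,\theta_{k+\ell_0}\text{ lie within }h^{1/4}\text{ of }\pi/2.\tag{4.8}$$

Fix $\Lambda$ with $1<\Lambda<1/\max(\omega,1-\omega)$. Let $\ell$ be the least integer with $\Lambda^{-\ell}\le h^4$.

We use the device of standard pairs from the theory of averaging [5]. Lift $\theta$ to the real line. An *arc* is a graph $\zeta=\zeta(X)$ over an interval, together with a probability density $p(X)$, such that

$$\|\zeta'\|\le K^{-2},\qquad\|\zeta''\|\le C_1,\qquad|(\log p)'|\le C_2.$$

The constants $C_1,C_2\ge1$ are chosen below. Conditioning on a subinterval gives another arc. An arc of $X$-length at least one has density $O(1)$.

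Iterate $\tilde F$ from a random point of an arc. The points at which $\theta_k\in\pi/2+\pi Z$ cut the arc into *$k$-cylinders*. A cylinder is *full* if $\theta_k$ runs over an interval of length $\pi$ on it.

**PROPOSITION 3.** *For large $K$ and small $h$ the following hold.*

(a) *The image of an arc is an arc. Along it $dX^+/dX\ge\Lambda$, and the slope $\gamma=\|\zeta'\|$ satisfies $\gamma^+\le\gamma/\Lambda+O(s^3)$.*

(b) *If an arc spans an angle of at most $\pi$ and has density at most $p_0$, then $X_k$ modulo $\pi/h$ has density at most $4p_0$ for $k\le2\ell$.*

(c) *For $k\ge\ell$, conditionally on any full $k$-cylinder, $\theta_{k+\ell}$ modulo $\pi$ has density $(1+O(K^{-2}))/\pi$.*

*Proof.* By (4.7),

$$dX^+/dX=B'(\theta)+O(h+s^2+\gamma).$$

The estimates in (a) follow, and they preserve $\gamma\le K^{-2}$. Differentiating again bounds the new second derivative by $C_1/\Lambda+O(1)$, and the new logarithmic derivative of the density by $C_2/\Lambda+O(1+C_1)$. Choosing first $C_1$ and then $C_2$ large proves (a).

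By (4.8), any $2\ell$ consecutive iterates include only $O(1)$ with $|\theta|\le h^{1/2}$. The others have $s^2=O(h)$. Hence the sum of $h+s^2+\gamma$ over these iterates is $O(K^{-2})$.

The lifted map $B^{-1}$ is a contraction, and $\theta_{j+1}=B(\theta_j)+O(h)$. So $\theta_j=B^{j-k}(\theta_k)+O(h)$ for $j\le k$. Consequently

$$\frac{d\theta_0}{d\theta_k}=(1+O(K^{-2}))\,(B^{-k})'(\theta_k),\qquad k\le2\ell.\tag{4.9}$$

Since $B$ preserves Lebesgue measure, the sum of $1/(B^k)'$ over the preimages of a point in one period is one. The preimages relevant to (b) lie within two periods, which proves (b).

For (c), the image of the cylinder at time $k-\ell$ has $X$-length at most $\pi h^3$. Its density is therefore constant to within a factor $1+O(h^3)$. Apply (4.9) from time $k-\ell$ to time $k+\ell$, noting that angles in $\pi/2+\pi Z$ follow $B$ exactly. Up to a factor $1+O(K^{-2})$, the density sought is the image under $B^\ell$ of a density proportional to $(B^{-\ell})'$ on one period. The logarithm of this density has a bounded Lipschitz constant.

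Such images tend uniformly to $1/\pi$, by the following classical argument. The map $B$ has two full expanding branches on $(-\pi/2,\pi/2)$. For large $C$, it takes a density whose logarithm is $C$-Lipschitz to one whose logarithm is $(C/\Lambda)$-Lipschitz. We may then subtract a small fixed fraction of the mean and remain in the original class. Constants are invariant, so on repetition the remainder tends to zero geometrically and uniformly. ∎

Call an arc *diffuse* if it spans an angle of at most $\pi$ and its density is at most $\ell^{-2}$. The next proof follows the usual route to an exponential hitting law, by mixing and the exclusion of short returns [8].

**PROPOSITION 4.** *Iterate $F$ from a diffuse arc, and let $\nu$ be the first $k$ with $|y_k|\le K$. There is $\eta=O(K^{-2})$ such that the following hold for each fixed $T$, uniformly over diffuse arcs.*

(a) *For intervals $I\subset[0,T]$ and $J\subset[-K,K]$,*

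$$\Pr(h\nu\in I,\ y_\nu\in J)\ge P_\eta(I\times J)-o(1),\qquad dP_\eta=\frac{1-\eta}{\pi}e^{-2(1+\eta)Kt/\pi}\,dt\,dy .$$

(b) *The sum of $y_k^{-2}$ over $k<\min(\nu,T/h)$ has expectation $O(K^{-2})+o(1)$.*

(c) *Apart from probability $o(1)$, the event $\{\nu\le T/h\}$ is a union of intervals on which $\nu$ is constant and $y_\nu$ runs over all of $[-K,K]$. Their images at time $\nu$ are arcs of slope $o(1)$.*

*Proof.* The two maps agree until time $\nu$, so we may iterate $\tilde F$. For $k\ge\ell$, the at most two $k$-cylinders which are not full have probability $O(h^3)$. Proposition 3(b) and (c) give $\Pr(\nu\le4\ell)=o(1)$.

We first exclude short returns. Let $2\ell\le j<k\le j+2\ell$. The event $|y_j|\le4K$ has probability $O(Kh)$. On each of its components in a full $j$-cylinder, the conditional density at time $j$ is $O(1)$. By (4.8), no return occurs in the next $\ell_0$ steps. After these steps the arc spans an angle less than $\pi$ and has density $O(\Lambda^{-\ell_0})$. Proposition 3(b) gives

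$$\Pr(|y_j|\le4K,\ |y_k|\le4K)=O(K^2h\Lambda^{-\ell_0}+h^3)=o(h/\ell).\tag{4.10}$$

Now let $4\ell<k\le T/h$ and $\Gamma_k=\{\nu\ge k-2\ell\}$. On a $(k-\ell)$-cylinder, each $\theta_j$ with $j<k-2\ell$ varies by at most $\pi h^4$. If the cylinder meets both $\Gamma_k$ and its complement, one of these angles stays within $\pi h^4$ of an end of the window. By Proposition 3, such split cylinders have total probability $O(kh^3)=o(h)$.

Apply Proposition 3(c) to the other full cylinders. This gives

$$\Pr(\Gamma_k,\ y_k\in J)=(1+O(K^{-2}))\frac{h|J|}{\pi}\Pr(\Gamma_k)+o(h).$$

We may replace $\Gamma_k$ by $\{\nu\ge k\}$ on the left by (4.10). We may do so on the right because the two probabilities differ by $O(K\ell h)$. Thus

$$\Pr(\nu=k,\ y_k\in J)=(1+O(K^{-2}))\frac{h|J|}{\pi}\Pr(\nu\ge k)+o(h).\tag{4.11}$$

Taking $J=[-K,K]$ and iterating, we find that $\Pr(\nu\ge k)$ lies between the two numbers $\exp(-2(1\pm\eta)Khk/\pi)$, up to $o(1)$. Substitution in (4.11) proves (a).

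In (b), the terms with $k\le4\ell$ contribute $O(K^{-2})$ by (4.8). Each later term contributes $O(h/K)\Pr(\Gamma_k)+o(h)$, because $\int s^2d\theta=O(h/K)$. Summation proves (b).

For (c), consider a component of $\{|y_k|\le K\}$ in a full $k$-cylinder. On it $y_k$ runs over $[-K,K]$. Suppose it lies only partly in $\{\nu=k\}$. Then either it lies in a split cylinder, or it meets $\{|y_j|\le K\}$ for some $k-2\ell\le j<k$. In the latter case $|y_j|\le4K$ throughout, since $X_j$ varies less than $X_k$. Both possibilities have probability $o(h)$, and we sum over $k$.

Finally, (4.8) shows that $s=O(h^{1/2})$ during the $\ell_0$ steps before time $\nu$. Proposition 3(a) then gives slope $o(1)$. ∎

Inside the window $F$ need not expand, and it has corners where the maximizing form changes. We must show that a long step does not destroy the randomness.

**PROPOSITION 5.** *Let $g^0=(z_0,g_d^0)$ have a density independent of $h$, and let $g^{k+1}=S(g^k)$. The point process $\{(hk,y_k)\}$ converges in distribution to a Poisson process on $[0,\infty)\times R$ with intensity $dt\,dy/\pi$, independent of $z_0$. Also, for every $T$,*

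$$\lim_{K\to\infty}\limsup_{h\to0}\Pr\Bigl(\sum_{k\le T/h,\ |y_k|>K}y_k^{-2}>K^{-1/4}\Bigr)=0.\tag{4.12}$$

*Proof.* Condition on $z_0$, and approximate the conditional density of $\theta_0$ in $L^1$ by step functions. A uniform density on a fixed interval of angles, with $\zeta$ constant, is a diffuse arc for small $h$. It therefore suffices to start from a diffuse arc.

*Passage through the window.* By (4.5),

$$-\cot\theta^+=\frac{hb\cos\theta}{(\tau-h^2)y}.$$

Hence $X^+-\pi/(2h)$ tends to

$$\psi(\zeta,y)=\frac{\|(Q(\zeta,y)I-A)\zeta\|}{y}.$$

The convergence is locally in $C^2$ wherever $y\ne0$ and a single form attains $Q$. The numerator is positive there by (4.4). Let $\Omega$ be the open set of such points at which $\partial_y\psi\ne0$.

For each $\zeta$, only finitely many $y$ have $(\zeta,y)\notin\Omega$. Indeed, the forms are quadratics in $y$ with distinct leading coefficients $c_i$, so they cross finitely often. Where the $i$th form attains $Q$, the function $\psi^2$ agrees with a rational function growing like $c_i^2y^2$. It is nonconstant and so has finitely many critical points.

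Let $\eta'>0$. By compactness of the sphere, there are a compact $\Omega'\subset\Omega$ and a finite partition of $[-K,K]$ with the following property. For every $\zeta$, the partition intervals $J$ for which $\{\zeta\}\times J\not\subset\Omega'$ have total length less than $\eta'$.

Cut each arc from Proposition 4(c) by this partition, and discard those intervals. Since $\zeta$ varies by $o(1)$ on the arc, any one of its values may be used. The conditional probability lost is $O(\eta')$.

Each remaining piece has slope $o(1)$, and $|\partial_y\psi|$ is bounded below on it. Its image under $F$ is therefore a graph on which $X-\pi/(2h)$, $\zeta'$, $\zeta''$, $p$ and $(\log p)'$ are bounded independently of $h$.

On bounded sets of $X-\pi/(2h)$, (4.6) converges in $C^2$ to the map which multiplies this coordinate by $1/(1-\omega)$ and fixes $\zeta$. After a fixed number of steps the graph is consequently an arc. After $\ell_0$ further steps it is diffuse. All these steps stay near $\pi/2$. They contribute $o(1)$ to both the scaled time and $\sum y_k^{-2}$.

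*Successive passages.* We can now apply Proposition 4 again, any fixed number of times. Fix $T$, and record the scaled waiting times and the values of $y$ for the first $N=\lceil K^{3/2}\rceil$ visits to the window. Allow the value $\infty$ for waiting times, so that limit laws exist along subsequences.

The partitions can be refined to include any prescribed endpoints, and $\eta'$ is arbitrary. By Proposition 4(a) and (c), every such limit law dominates the product measure $P_\eta^N$. Now $P_\eta\le P_0$, and $P_\eta$ has mass at least $1-2\eta$. So the limit law is within

$$2N\eta=O(K^{-1/2})$$

in total variation of $P_0^N$, which is the corresponding law for the Poisson process. Under $P_0^N$, the $N$th visit occurs after time $T$ with probability tending to one as $K\to\infty$. Restricting to a fixed bounded range of $y$ and letting $K\to\infty$ proves the first assertion.

By Proposition 4(b), outside the discarded events the first $N$ stretches contribute $O(NK^{-2})+o(1)$ in expectation to the sum in (4.12). Markov's inequality completes the proof. ∎

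Define

$$\Phi_y(z)=z-\frac{Az}{Q(z/\|z\|,y)},\qquad\Phi_y(0)=0.$$

Let $Z(t)$ be obtained from $z_0$ by applying $\Phi_y$, in order of time, at all points of the Poisson process up to time $t$. The next proof shows that this infinite composition exists. Put

$$V(t)=\frac{Z(t)^TA^{-1}Z(t)}{z_0^TA^{-1}z_0}.\tag{4.13}$$

**PROPOSITION 6.** *In the setting of Proposition* 5, *let $W_k=(g^k)^TH^{-1}g^k$. For each $t>0$, $W_{\lfloor t/h\rfloor}/W_0$ converges in distribution to $V(t)$.*

*Proof.* By (4.4), the positively homogeneous map $z\mapsto\Phi_y(z)-z$ has Lipschitz constant $O(1/(1+y^2))$. The sum of $1/(1+y^2)$ over the Poisson points in a bounded time interval is almost surely finite. The discrete Gronwall inequality shows that the finite compositions $Z^K$, using only $|y|\le K$, converge uniformly on that interval. Their limit is $Z$.

For the iteration itself, (4.5) gives

$$\|z_{k+1}-z_k\|\le\frac{C\|z_k\|}{1+y_k^2}.$$

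For $|y_k|\le K$ it also gives $z_{k+1}=\Phi_{y_k}(z_k)+o(1)\|z_k\|$. Up to time $T/h$, the iterates therefore differ from the composition of just these maps by at most

$$C\|z_0\|\exp\Bigl(C\sum_k\frac1{1+y_k^2}\Bigr)\Bigl(\sum_{|y_k|>K}y_k^{-2}+o(1)\,\#\{k:|y_k|\le K\}\Bigr).$$

By Proposition 5 the exponential is bounded in probability, and the finite composition converges in distribution to $Z^K$. Let $h\to0$ and then $K\to\infty$. Using (4.12), we obtain convergence of $z_{\lfloor\cdot/h\rfloor}$ to $Z$ in the Skorokhod topology.

It remains to account for the stiff component. We have

$$W_k=z_k^TA_h^{-1}z_k+h^2\|z_k\|^2\tan^2\theta_k,$$

and $W_k$ is nonincreasing by (4.2). The first term gives the required lower bound. For the upper bound fix $t'<t$. If $K$ is large, then with probability close to one the window is visited between times $t'/h$ and $t/h$. At that visit the second term tends to zero. Since $Z$ is almost surely continuous at $t$, letting $t'\uparrow t$ proves the assertion. ∎

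The following estimate is where convexity gives a rate independent of the rest of the spectrum.

**PROPOSITION 7.** *For $\|\zeta\|=1$ and $\lambda\ge1$ put*

$$D_\lambda(\zeta)=\frac1\pi\int_{-\infty}^\infty\log\Bigl|1-\frac{\lambda}{Q(\zeta,y)}\Bigr|\,dy.$$

*For fixed $\lambda$ the integrand is bounded in $L^1$ and $L^2$, uniformly in $\zeta$. Moreover $D_1\ge-2$, and*

$$D_\lambda(\zeta)\le-\frac{\sqrt2}{\pi}u_{\min}\qquad\text{whenever }\zeta^TA\zeta\le2\lambda.\tag{4.14}$$

*Proof.* The integrand is $O(y^{-2})$ at infinity. Where the $i$th form attains the maximum, $Q-\lambda=c_i(y-y')(y-y'')$, with complex roots bounded uniformly in $\zeta$. The logarithmic singularities are therefore uniformly square integrable. By (4.4),

$$\pi D_1\ge\int\log\frac{y^2}{1+y^2}\,dy=-2\pi.$$

Let $L(\beta)$ be the length of $\{y:Q(\zeta,y)\le\beta\}$, and put $\mu(\beta)=L(\beta)/\sqrt\beta$. Then $\mu(\beta)$ is the length of the chord at height $t=\beta^{-1/2}$ of the set

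$$\{(t,y):Q(t\zeta,y)\le1\}.$$

This set is convex and centrally symmetric. Its chord length is thus an even function of $t$, concave on its support. Hence $\mu$ is nondecreasing. By (4.4), $\mu=0$ on $(0,1]$, and under the hypothesis of (4.14),

$$\mu(4\lambda/u_{\min})\ge\sqrt{2u_{\min}}.\tag{4.15}$$

We may therefore write $L$ as a mixture, with positive weight $d\mu(r)$, of the nondecreasing functions $\sqrt\beta\,1_{\{\beta\ge r\}}$. The Stieltjes integral of $\log|1-\lambda/\beta|$ against one of these is

$$\sqrt r\log\Bigl|1-\frac\lambda r\Bigr|+\int_{\sqrt r}^\infty\log\Bigl|1-\frac\lambda{y^2}\Bigr|dy
=-\sqrt\lambda\,\log\Bigl|\frac{\sqrt r+\sqrt\lambda}{\sqrt r-\sqrt\lambda}\Bigr| .$$

Since $\log\frac{1+t}{1-t}\ge2t$ on $[0,1)$, Fubini's theorem gives

$$\pi D_\lambda\le-2\int\min(\sqrt r,\lambda/\sqrt r)\,d\mu(r).$$

On $1\le r\le4\lambda/u_{\min}$ the minimum is at least $\frac12\sqrt{u_{\min}}$. Together with (4.15), this proves (4.14). ∎

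We now turn to the two theorems.

**THEOREM 1.** *Let Assumptions* 1 *and* 2 *hold. Suppose there is no eigenvector $g$ of $H$ for which all the numbers $g^TH_ig$, $i\in E$, are equal. Then there are constants $0<r_1<r_2<1$ such that, for every $x^0\neq x^*$ sufficiently near $x^*$ with $\operatorname{sp}(x^0)\le\|x^0-x^*\|^3$,*

$$r_1\le\Delta_{k+1}/\Delta_k\le r_2\qquad\text{for all }k.$$

*The iterates converge to $x^*$, but neither Q-superlinearly nor R-superlinearly. If $d=1$, then*

$$\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\to1-\frac{H}{\max_iH_i}.\tag{4.16}$$

*Proof.* If $g\ne0$ and $S(g)=0$, then $g$ is an eigenvector with $g^THg=\max_ig^TH_ig$. As all $u_i>0$, this forces the $g^TH_ig$ to be equal. So, by hypothesis and compactness, $\|S(g)\|\ge c\|g\|$ for some $c>0$.

Proposition 1 now shows that the condition $\operatorname{sp}(x)\le\|x-x^*\|^3$ is preserved near $x^*$. Together with (4.2), it gives both bounds on the ratio. By (4.3), the error in $M_f$ is comparable with $\|x-x^*\|^2$. The iterates therefore remain in the neighborhood, and their distances to $x^*$ lie between two geometric sequences. For $d=1$, (4.16) follows from (4.1) and (4.3). ∎

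**THEOREM 2.** *Let a sequence of problems with $d\ge2$ and $|E|\ge2$ satisfy Assumptions* 1–3. *Let $g^0$ have a fixed compactly supported density in the eigenvector coordinates. There are numbers $\rho_h>0$ with the following property.*

*Start the algorithm at the point $x^0$ of the ridge with $g(x^0)=\rho g^0$, where $0<\rho\le\rho_h$. Then, for each $t>0$, as $\kappa\to\infty$,*

$$\Delta_{\lfloor t\sqrt\kappa\rfloor}\longrightarrow V(t)\qquad\text{in distribution},\tag{4.17}$$

*where $V$ is given by* (4.13). *Almost surely,*

$$-4\le\liminf_{t\to\infty}\frac{\log V(t)}t\le\limsup_{t\to\infty}\frac{\log V(t)}t\le-\frac{2\sqrt2}{\pi}u_{\min}.\tag{4.18}$$

*If each $H_i$ is a multiple of $H$, then almost surely*

$$\lim_{t\to\infty}\frac{\log V(t)}t=-4\bigl(1-\sqrt{1-\omega}\bigr).\tag{4.19}$$

The Chebyshev factor $((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$ corresponds to the exponent $-4$.

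*Proof.* The ridge is locally a graph over $U$, so $x^0$ is defined for small $\rho$. For fixed $h$ and $k$, repeated use of Proposition 1 gives $\Delta_k\to W_k/W_0$ as $\rho\to0$. This remains true if the reduced iteration reaches zero, because $\Delta_k$ is nonincreasing.

Choose $\rho_h$ so that, for $\rho\le\rho_h$, the difference is at most $h$ for all $k\le\kappa$, with probability at least $1-h$. Proposition 6 gives (4.17).

Use an eigenbasis of $A$, and put $\zeta(t)=Z(t)/\|Z(t)\|$. At each Poisson point the component $Z_j$ is multiplied by $1-\lambda_j/Q(\zeta(t-),y)$. Hence

$$\log|Z_j(t)|=\log|Z_j(0)|+\int_0^tD_{\lambda_j}(\zeta(r))\,dr+N_j(t).\tag{4.20}$$

By Proposition 7, $N_j$ is a square integrable martingale with predictable quadratic variation $O(t)$. Therefore $\sup_{r\le t}|N_j(r)|=o(t)$ almost surely. Taking $j=1$ proves the first inequality of (4.18).

Put $\gamma_0=\sqrt2\,u_{\min}/\pi$. We prove by downward induction on $j$ that

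$$|Z_j(t)|\le e^{-\gamma_0t+o(t)}.\tag{4.21}$$

For $j=d-1$ the hypothesis of (4.14) always holds, and (4.20) gives the result.

Suppose (4.21) holds for all indices greater than $j$. At any time $r$ when $\zeta^TA\zeta>2\lambda_j$, we have

$$\lambda_j\|Z(r)\|^2<\sum_{i>j}\lambda_iZ_i(r)^2.$$

So (4.21) holds for $Z_j$ at all such times. For a given $t$, let $r_0$ be the supremum of these times in $[0,t]$, or zero if there are none. On $(r_0,t]$ the drift in (4.20) is at most $-\gamma_0$. Apply (4.20) from such times approaching $r_0$, or from zero. Since the drift is bounded, we obtain (4.21) at time $t$. This proves (4.18).

In the proportional case $Q(\zeta,y)=(r+y^2)/\omega$, where $r=\zeta^TA\zeta$. For real $c$,

$$\int_{-\infty}^\infty\log|1+c/y^2|\,dy=2\pi\sqrt{\max(c,0)}.$$

It follows that

$$D_\lambda=2\sqrt{\max(r-\omega\lambda,0)}-2\sqrt r .$$

If $\lambda_j>1$, then $D_{\lambda_j}-D_1$ is bounded above by a negative constant for $1\le r\le\lambda_{d-1}$. By (4.20), $Z_j/Z_1\to0$. Hence $r\to1$ and $D_1\to-2(1-\sqrt{1-\omega})$, which proves (4.19). ∎

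**COROLLARY 2.1.** *Under the hypotheses of Theorem* 2, *let $N(\delta)$ be the first $k$ with $\Delta_k\le\delta$. Then*

$$\lim_{\delta\to0}\liminf_{\kappa\to\infty}\Pr\Bigl(0.24\le\frac{N(\delta)}{\sqrt\kappa\,\log(1/\delta)}\le\frac{1.12}{u_{\min}}\Bigr)=1.$$

*Proof.* Take $t_1=0.24\log(1/\delta)$ and $t_2=1.12\,u_{\min}^{-1}\log(1/\delta)$. By (4.18), the probabilities of $V(t_1)>\delta$ and of $V(t_2)<\delta$ tend to one as $\delta\to0$. Apply (4.17) and the monotonicity of $\Delta_k$. ∎

**COROLLARY 2.2.** *Fix any $\omega\in(0,1)$ and a positive definite $A$ with smallest eigenvalue one. Apply steepest descent, with $\omega$ times the Cauchy step, to the quadratic with Hessian $\operatorname{diag}(A,\kappa)$. Let the initial gradient have a fixed density. Then* (4.17) *and* (4.19) *hold for the relative error in the objective, with no restriction to a neighborhood of the solution.*

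*Proof.* This method is exactly (4.1) with $H_1=H/\omega$, $H_2=H/2$ and suitable multipliers. Use Proposition 6 and the proof of (4.19). ∎

## 5. Examples

### 5.1. The first example of Charalambous and Conn

In Example 1 of [4], the active functions at $x^*\approx(1.13904,\,0.89956)$ are

$$f_1=x_1^2+x_2^4,\qquad f_2=(2-x_1)^2+(2-x_2)^2.$$

Here $d=1$, $u_1\approx0.4305$, $H_1\approx4.928$, $H_2=2$ and $H\approx3.260$. Formula (4.16) gives the ratio $0.338$. The last iterates in Table 1 of [4] already show this linear rate.

| Iteration | $x_1$ reported in [4] | $x_1^*-x_1$ | Ratio |
|---|---|---|---|
| 6 | 1.136107 | 0.00293 | |
| 7 | 1.138047 | 0.00099 | 0.34 |
| 8 | 1.138702 | 0.00034 | 0.34 |

### 5.2. Equal and unequal curvatures

In (1.2), take $H=\operatorname{diag}(A,\kappa)$. For $0<a<1$, Theorem 2 applies with $\omega=1/(1+a)$. The exponent (4.19) is one half of the Chebyshev exponent when $a=1/3$, and nine tenths of it when $a=1/99$.

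For $a=0$ the acceleration disappears. While $|\tan\theta|$ lies in a fixed compact subset of $(0,\infty)$, (4.5) gives

$$\tau=O(h^2),\qquad\tan\theta^+=-(1+O(h^2))\cot\theta.$$

Thus $\bigl|\log|\tan\theta|\bigr|$ changes by $O(h^2)$ per step, and $z$ changes by $O(h^2)\|z\|$. With the same initial distribution, $\Delta_k\to1$ in probability whenever $k=o(\kappa)$.

Even for $a>0$, the reduced iteration has exceptional starting directions. For large $\kappa$, the plane of the extreme eigenvectors contains a direction with Rayleigh quotient $\omega(1+\kappa)/2$. From it every step has $\tau=2/(1+\kappa)$, which is the classical slow zigzag.

### 5.3. The projection rule away from the solution

We have not used the global convergence theorem of [4], because it does not hold as stated. Take

$$f_1=2x_2,\qquad f_2=3x_1+x_2,\qquad f_3=-4x_1+x_2,\qquad f_4=-x_2-2.$$

The unique solution is $(0,-1)$, and its multipliers are positive. At the origin, for any $\varepsilon<2$, Step 2 selects the indices $1,2,3$ in that order and returns $q=0$. The vertical step is also zero. The method therefore stays at a point which is not optimal.

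## 6. Conclusions

On a ridge of positive dimension, the direct minimax method is in general only linearly convergent. With one stiff direction and distinct positive limiting curvatures along it, the exact search on $M_f$ changes the typical local iteration count from order $\kappa$ to order $\sqrt\kappa$. The same analysis gives an explicit limiting rate for under-relaxed steepest descent on quadratics with one stiff eigenvalue, for every fixed relaxation factor.

Theorem 2 has three limitations. First, it gives no explicit threshold for $\kappa$ or for the distance to the solution. Second, it does not assert an infinite-time rate at a fixed $\kappa$. Third, it requires $\lambda_{d-1}/\lambda_1$ to stay bounded. This last condition is automatic on two-dimensional ridges, and the size of the bound does not enter (4.18). Whether the acceleration persists with several stiff directions is not settled here.
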